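# How Much Can More Windows Help? Limits of Order-Contrastive Pre-training

Claude

*Autonomous unpublished manuscript*

**Abstract.** A patient record holds many visits, yet order-contrastive pre-training (OCP) looks at only two at a time. Agrawal et al. (2022) proved that OCP selects the $k$ time-irreversible features among $d$ binary features, and asked how a contrastive distribution should be chosen. We determine what other choices can achieve in their model.

First, we characterize the tasks for which the irreversible features are always optimal. This covers every data-independent way of sampling distinct windows from any number of patients, with finitely many labels and an unrestricted head. Among two-window tasks with balanced binary labels and 0–1 loss, only reweighted and noisy versions of OCP qualify. Second, we give matching bounds for empirical risk minimization with such within-record samplers and the original linear head. Its inverse-quadratic dependence on the gap $\epsilon$ survives any amount of resampling. Third, for $d\ge2k$ and small $\epsilon$, the minimax number of entire length-$\tau$ records needed to identify the features is $\Theta(\min\{1,k/\tau\}\log d/\epsilon)$. When $k\ge\tau$, an entire record is therefore worth, in the worst case, only a constant number of random pairs.

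## 1 Introduction

Longitudinal health records are plentiful, while expert labels for them are scarce. Self-supervised methods respond by manufacturing labels from time itself. They draw a few windows from the records and ask whether the windows are adjacent, whether they belong to one patient, or which came first. Each question rewards different features, and usually we cannot tell in advance whether these will be the features needed downstream.

Agrawal et al. (2022) gave a model in which we can tell. A set $S$ of $k$ features can switch on but never off, as with markers of chronic disease. The other features are reversible while $S$ is unchanged. They proved that OCP, which asks whether two consecutive windows have been swapped, identifies $S$ from $O(\log\binom dk/\epsilon_0^2)$ pairs, where $\epsilon_0$ is a gap in ordering error. They also showed that a periodic feature can mislead the similar permutation-contrastive learning (PCL) of Hyvärinen and Morioka (2017). They left general guidelines for the sampler open, and their comparison of clean and biased negatives was between upper bounds.

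Two adjacent visits are a small part of a record. *How much is gained by using more of it?* In this work we answer this question at three levels.

**Other tasks.** Call a task *sound* if $S$ is always among its optimal feature sets. Theorem 1 gives a necessary and sufficient condition for soundness, for any data-independent sampler of distinct windows with an unrestricted head. Under the original assumptions the condition is very restrictive: even showing OCP a third window from the same patient violates it. Under stronger reversibility assumptions, the theorem says exactly which further tasks become sound.

**More pairs.** Theorem 2 treats the sound within-record pair samplers, with $b$ examples per record and the learner of Agrawal et al. If the label signal has strength $\rho$, order $(1+1/(b\rho^2))\log d/\epsilon_0^2$ records are needed. This many suffice when all steps are weighted equally. Resampling thus removes the cost of biased negatives, but leaves the factor $\epsilon_0^{-2}$.

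**Entire records.** Theorem 3 drops contrastive learning and allows any estimator to read every window. The minimax number of records is then $\Theta(\min\{1,k/\tau\}\log d/\epsilon_0)$, for $d\ge 2k$ and gaps up to a constant fraction of the largest possible value. One might expect a record of length $\tau$ to be worth $\tau$ pairs. It is worth only about $\max\{1,\tau/k\}$, because each irreversible event gives the background a chance to reset.

## 2 Window-sampling tasks

A record is a random sequence $X=(X^1,\dots,X^\tau)$ of windows in $\{0,1\}^d$. It has $T=\tau-1\ge1$ *steps*, where step $t$ leads from $X^t$ to $X^{t+1}$. Logarithms are natural.

A *pattern* partitions $r$ slots into *blocks* and gives each slot $a$ a time $t_a\in[\tau]$. Times within a block are distinct. A *task* consists of a loss and a joint law for a pattern $\Pi$ and a finite-valued label $Y$. To form an example, we draw $(Y,\Pi)$ and a fresh independent record for each block. Slot $a$ then shows the window at time $t_a$ of its block's record. We write $Z$ for the resulting tuple, and $Z_U$ for its restriction to the features $U\subseteq[d]$.

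The loss $\ell(p,y)\in[0,\infty]$ scores a prediction $p$. We require that
$$\phi(q)=\min_p \mathbb E_{Y\sim q}\,\ell(p,Y)$$
is attained, finite and continuous in $q$. The 0–1, logarithmic and squared losses all qualify. A prediction attaining the minimum is *optimal for $q$*. The best loss of an unrestricted head on a finite-valued input $I$ is
$$L(I)=\mathbb E\,\phi\big(\mathbb P[Y=\cdot\mid I]\big).$$
It is continuous in the joint law of $(Y,I)$, and it cannot decrease when $I$ is replaced by a function of $I$.

**Pair samplers.** A *pair sampler* has one block with two times $(W,W')$, a uniform label in $\{-1,1\}$, and the 0–1 loss. OCP draws a uniform step $t$ and shows $(t,t+1)$ if $Y=1$ and $(t+1,t)$ otherwise. PCL instead shows two random times when $Y=-1$. We write $\operatorname{err}(U)$ for $L(Z_U)$ under OCP.

## 3 Limits on learning time-irreversible features

Fix $S\subseteq[d]$ with $|S|=k\ge1$, and a horizon $h\in[T]$.

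**Assumption 1.** Almost surely, no feature of $S$ ever changes from 1 to 0.

**Assumption 2($h$).** If $0<e-s\le h$ and the windows $u^s,\dots,u^e$ all agree on $S$, then
$$\mathbb P[(X^s,\dots,X^e)=(u^s,\dots,u^e)]=\mathbb P[(X^s,\dots,X^e)=(u^e,\dots,u^s)].$$

**Assumption 3.** For each $U\not\supseteq S$ there are a step $t$ and values $u,u'$ with the following property. Jointly with a change in $X_S$ at step $t$, the pair $(X^t_U,X^{t+1}_U)$ takes each of the values $(u,u')$ and $(u',u)$ with positive probability.

**Assumption 4.** Among sets of $k$ features, $S$ is optimal for the downstream task.

With $h=1$ these are the assumptions of Agrawal et al. Larger $h$ gives a stronger assumption. In all our constructions, each feature of $S$ sometimes switches on while nothing else changes, which implies Assumption 3.

Following Agrawal et al., the *gap* is
$$\epsilon_0=\min_{U\not\supseteq S}\operatorname{err}(U)-\operatorname{err}(S),$$
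where $U$ may have any size. It is at most $1/(2\max\{k,T\})$ by Lemma A.1.

### 3.1 Sound tasks

A task is **$h$-sound** if $L(Z_S)\le L(Z_U)$ whenever $|U|=|S|$, for every $d$, every $S$, and every distribution satisfying Assumptions 1, 2($h$) and 3. Any guarantee that pre-training recovers $S$ needs at least this much.

Consider a block whose first and last times are $s$ and $e$. It is *short* if $e-s\le h$, and *long* otherwise. To *reflect* it is to replace each of its times $t$ by $s+e-t$.

Take a pattern and declare some of its short blocks *blurred*, including all one-slot blocks. The patterns obtained by reflecting any of the blurred blocks form a **view** $v$. We consider only views with $\mathbb P[\Pi\in v]>0$, and set
$$q_v=\mathbb P[Y=\cdot\mid\Pi\in v].$$
A vector $x\in\mathbb Z^r$ **fits** $v$ if it is

- constant on each blurred block,
- nondecreasing in time on every other block, and
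- nonconstant on each short block that is not blurred.

Think of $x_a$ as the number of active features of $S$ in slot $a$.

**Theorem 1.** *A task is $h$-sound if and only if the following condition holds.*

> **(C)** *For each $x\in[r]^r$, a single prediction is optimal for $q_v$ simultaneously for all views $v$ that $x$ fits.*

*More precisely:*

*(a) If (C) holds, then under Assumptions 1 and 2($h$) we have $L(Z)=L(Z_S)=L(x)$, where $x$ lists the number of active features of $S$ in each slot.*

*(b) If (C) fails, there is a distribution satisfying Assumptions 1, 2($h$), 3 and 4 on which some set of size $|S|$ has strictly smaller pre-training loss than $S$. On this distribution a linear classifier on $S$ has zero downstream error, while every other set of size $|S|$ has positive downstream Bayes error.*

*Proof (sketch).* Reversibility hides the direction of a short block on which $S$ is constant. The data therefore reveal at most a view, which gives (a). For (b), we build a background that reveals everything else. A random walk discloses the blocks and the lags, random counters disclose the direction of long blocks, and a static copy of the disease history fixes the absolute times. Full proofs of all three theorems are in Appendix A. ∎

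The *outline* of a pattern is the view in which all short blocks are blurred. The outlines partition the patterns. For $h=1$, the outline hides only the order within blocks that consist of two consecutive windows.

**Corollary 1.** *Suppose the loss is logarithmic, or it is the 0–1 loss and $Y$ is uniform. Then the label of an $h$-sound task is independent of the outline.*

*Proof.* A constant $x$ fits every outline. For logarithmic loss, the only optimal prediction for $q$ is $q$, so all outlines have the same label law. For 0–1 loss with $n$ labels, one label is most likely in every outline. Its conditional probability is always at least $1/n$ and averages to $1/n$. Hence every conditional law is uniform. ∎

**Familiar tasks.** Under these losses, Corollary 1 rules out the following tasks even when $h=T$.

- *Labels that depend on lags.* Examples are PCL with $\tau\ge3$, relative positioning (Banville et al., 2021), and deciding whether one frame lies between two others (Misra et al., 2016).
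- *Labels that depend on which windows share a record.* Examples are patient-contrastive learning (Diamant et al., 2022) and predictive coding with negatives from other records (van den Oord et al., 2018).
- *Labels that depend on the time of a single window,* as in time-contrastive learning (Hyvärinen and Morioka, 2016).

Classifying a clip as forward or backward (Wei et al., 2018) is $h$-sound exactly when the clip spans at most $h$ steps. In that case a nonconstant $x$ fits clips of only one direction, so (C) holds. Otherwise the outline determines the label.

For two windows the list of sound tasks is explicit. Write $\nu(\pi)=\mathbb P[Y=1,\Pi=\pi]-\mathbb P[Y=-1,\Pi=\pi]$.

**Corollary 2.** *A two-slot task with uniform $\pm1$ labels and 0–1 loss is $h$-sound if and only if, after possibly exchanging the labels,*
$$\nu(s,t)=-\nu(t,s)\ge0\quad\text{for within-record pairs with }0<t-s\le h,$$
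*and $\nu=0$ on all other patterns.*

*Proof.* By Corollary 1, $\nu$ sums to zero on each outline. The vector $(1,2)$ fits every view $\{(s,t)\}$ with $0<t-s\le h$, so these values of $\nu$ share a sign. Conversely, predicting $1$ exactly when $x_2>x_1$ verifies (C). ∎

**Beyond feature selectors.** Suppose the representation class contains, along with each selector $U$, the count $\sum_{i\in U}X_i^t$. Then *every* task has a population minimizer with positive excess downstream risk on some distribution satisfying the assumptions. For unsound tasks this is Theorem 1(b). For sound tasks, the count of $S$ is a minimizer by Theorem 1(a). It fails when a random one of two features switches on and the downstream label is the first feature.

### 3.2 Finite-sample bounds for pair samplers

By Corollary 2, a 1-sound pair sampler has weights $w_t=\nu(t,t+1)\ge0$. Its *signal* is $\rho=2\sum_tw_t\le1$, and we assume $\rho>0$. OCP has $\rho=1$. If a fraction $\alpha$ of its negatives are left in the correct order, then $\rho=1-\alpha$.

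We draw $m$ independent records and apply the sampler independently $b$ times to each. As in the finite-sample proof of Agrawal et al., the head predicts $1$ exactly when $\sum_{i\in U}X_i^{W'}>\sum_{i\in U}X_i^{W}$. The learner minimizes the empirical 0–1 error over sets $U$ of size $k$. Put
$$\beta=1+\frac1{b\rho^2}.$$

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold for this learner.*

*(a) Suppose Assumptions 1 and 2(1) hold, $\epsilon_0\ge\epsilon>0$, and the weights $w_t$ are equal. If $\delta\in(0,1)$ and $m\ge2\beta\log(2d^2/\delta)/\epsilon^2$, then $S$ is the unique empirical minimizer with probability at least $1-\delta$.*

*(b) Let $k\ge2$, $d\ge\max\{2k,C\}$ and $0<\epsilon\le c/\max\{k,T\}$. There is one distribution, satisfying Assumptions 1, 2($T$) and 3 with $\epsilon_0=\epsilon$, such that for every 1-sound pair sampler, every $b\ge1$, and every $m$ with*
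$$C\le m\le c\,\beta\log d/\epsilon^2,$$
*$S$ is not an empirical minimizer with probability at least $1/2$.*

*Proof (sketch).* The two terms of $\beta$ come from variation between records and within a record. For (b), pairs of background features cycle through the counts $0,1,2$ in a direction chosen once per record. This is reversible in the population, but each record appears to have an arrow of time. Resampling from the record cannot average that away. ∎

**The cost of biased negatives.** With one example per record, bias multiplies the worst-case sample size by order $(1-\alpha)^{-2}$. With $b\ge(1-\alpha)^{-2}$ examples per record, it costs only a constant factor.

### 3.3 Finite-sample bounds for entire records

We now allow any estimator that is given $k$ and $m$ independent, complete records.

**Theorem 3.** *Let $\epsilon>0$, $\delta\in(0,1)$ and*
$$m_*=\min\Big\{1,\frac k\tau\Big\}\,\frac{\log(d/\delta)}{\epsilon}.$$

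*(a) If $m\ge16m_*$, there is an estimator that outputs $S$ with probability at least $1-\delta$ on every distribution satisfying Assumptions 1 and 2(1) with $\epsilon_0\ge\epsilon$.*

*(b) Let $d\ge2k$, $\delta\le1/8$ and $\epsilon\le1/(32\max\{k,T\})$. Suppose an estimator outputs $S$ with probability at least $1-\delta$ on every distribution satisfying Assumptions 1, 2($T$) and 3 with $\epsilon_0\ge\epsilon$. Then $m\ge m_*/192$.*

*Proof (sketch).* While $S$ is unchanged, a background feature must switch off as often as it switches on. This balance holds only on average over patients. If the feature resets whenever $S$ changes, one rare patient can supply about $\min\{k,\tau\}$ of the required decreases. The feature then looks irreversible in everyone else, which gives (b). A telescoping sum shows that no patient can supply more than $\min\{k+1,T\}$ net decreases, which leads to (a). ∎

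**Pairs versus records.** A random consecutive pair is itself a record of length two with the same gap. For $k\ge\tau$, keeping one such pair per patient is therefore minimax optimal up to a constant. At the other extreme, take $k\ge2$ fixed and $\epsilon$ a small multiple of $1/\tau$. Then order $\log d$ records suffice, while the learner of Theorem 2 needs order $\tau^2\log d$, however many pairs it draws.

## 4 Related work

**Order pre-training.** The closest work is Agrawal et al. (2022). The model, the gap, and the observation that counting active features is Bayes-optimal for OCP are theirs. Their periodic counterexample to PCL reveals the parity of a lag, and our random walk extends that idea. Watzenböck et al. (2026) use chronological order to pre-train on images of irreversible disease. We know of no earlier characterization of sound samplers, or minimax rate for entire records, in this model.

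**Shortcuts in contrastive learning.** Robinson et al. (2021) study feature suppression, and Saunshi et al. (2022) show that guarantees which ignore the function class can be vacuous. For temporal data, Sobal et al. (2022) identify slow noise as a shortcut, and Misra et al. (2024) prove a lower bound for video pre-training under exogenous noise. Gulati and Nemenman (2026) and Mahmood et al. (2026) find empirically that within-record negatives help preserve changing state. The former still observe errors when the noise varies on the time scale of the record. Corollary 1 is consistent with this finding: in our setting, every label that depends on lags admits a reversible shortcut.

**Statistical tools.** Condition (C) uses the decision-theoretic principle that extra information is worthless when it never changes the optimal action (Blackwell, 1953). Slow rates caused by label probabilities near $1/2$ are classical (Massart and Nédélec, 2006). The estimator in Theorem 3 eliminates features and then covers, as Valiant (1984) and Haussler (1988) do for conjunctions. Tu et al. (2024) give conditions in linear regression under which many trajectories of length $\tau$ are each worth $\tau$ independent samples. Theorem 3 shows that this fails here by a factor of order $\min\{k,\tau\}$.

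## 5 Limitations and Conclusion

Under the assumptions that justify OCP, there is little freedom in choosing a sampler. The available gains come from changing the estimator, and reading entire records adds only a factor of order $\max\{1,\tau/k\}$.

These are worst-case results, and we report no experiments. Theorem 1 does not cover data-dependent sampling, augmentations, repeated windows or restricted heads. The dimension and gap of its counterexample depend on the task. Theorem 2 concerns balanced labels, the 0–1 loss and a fixed linear head. Its constants are too loose to separate $\rho=1$ from $\rho=1/2$. Theorems 2 and 3 concern exact recovery of $S$, and both upper bounds search over subsets. How many downstream labels can be saved below these thresholds remains open.

## Appendix A: Theory details

### A.1 The gap

Suppose Assumptions 1 and 2(1) hold. Call a step *idle* if $X_S$ does not change in it. Let $t$ be a uniform step, and let the subscript $-i$ omit feature $i$. For $i\in S$ define
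$$Q_i(u,u')=\mathbb P[i\text{ is the only feature of }S\text{ that changes at }t,\ X^t_{-i}=u,\ X^{t+1}_{-i}=u'],$$
$$\gamma_i=\sum_{u,u'}\min\{Q_i(u,u'),Q_i(u',u)\}.$$

For the analysis only, use independent coins to declare a step counted in $Q_i(u,u')$ to be *$i$-marked* with probability $\min\{Q_i(u,u'),Q_i(u',u)\}/Q_i(u,u')$. Restricted to $i$-marked steps, the law of $(X^t_{-i},X^{t+1}_{-i})$ is a symmetric measure of mass $\gamma_i$.

**Lemma A.1.** *We have $\epsilon_0=\min_i\gamma_i/2\le1/(2\max\{k,T\})$. Moreover, $\operatorname{err}(U)-\operatorname{err}(S)\ge|S\setminus U|\,\epsilon_0$ for every $U$.*

*Proof.* Let $P_U$ be the law of $(X_U^t,X_U^{t+1})$. Then
$$\operatorname{err}(U)=\tfrac12\sum_{u,u'}\min\{P_U(u,u'),P_U(u',u)\}.$$
By Assumption 1, $\operatorname{err}(S)=\frac12\mathbb P[\text{idle}]$. The idle steps and the $i$-marked steps for $i\in S\setminus U$ are disjoint, and each class contributes a symmetric measure to $P_U$. Hence
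$$\operatorname{err}(U)\ge\operatorname{err}(S)+\tfrac12\sum_{i\in S\setminus U}\gamma_i.$$

Equality holds for $U=[d]\setminus\{i\}$. Indeed, pairs that differ on $S\setminus\{i\}$ contribute zero, and on the other pairs $P_U$ is $Q_i$ plus the symmetric idle part.

Finally, $\sum_i\gamma_i\le1$ by disjointness, and $\gamma_i\le1/T$ because feature $i$ switches on at most once. ∎

### A.2 Proof of Theorem 1

**Part (a).** Let $V$ be the view obtained from $\Pi$ by blurring exactly the short blocks on which the count vector $x$ is constant. By Assumption 1, $x$ fits $V$.

Fix a value $(z,v)$ of $(Z,V)$ with positive probability. On the event $Z=z$, we have $V=v$ exactly when $\Pi\in v$.

We claim that $\mathbb P[Z=z\mid\Pi=\pi]$ is the same for all $\pi\in v$. This probability is a product over blocks. On a blurred block spanning $[s,e]$, the windows of $z$ agree on $S$, so observing them forces $X_S$ to be constant on $[s,e]$. Summing Assumption 2($h$) over the unobserved windows shows that reflection preserves the block's factor. This proves the claim.

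Since $Y$ and $Z$ are independent given $\Pi$, it follows that
$$\mathbb P[Y=\cdot\mid Z=z,V=v]=q_v.$$
Fitting depends only on the relative order of the entries of $x$. So (C) supplies a prediction $p(x)$ that is optimal for $q_V$, and
$$L(Z)\ge L(Z,V)=\mathbb E\,\phi(q_V)=\mathbb E\,\ell(p(x),Y)\ge L(x)\ge L(Z_S)\ge L(Z).$$
As $L(Z_U)\ge L(Z)$ for every $U$, the task is $h$-sound.

**Part (b).** Suppose (C) fails at $x^*\in[r]^r$.

*Step 1: a revealing background.* Let $\Lambda$ be a uniformly random nondecreasing map $[\tau]\to\{0,\dots,r+1\}$. Take a set $S_0$ of $r+1$ features, of which the $i$th is on at time $t$ exactly when $\Lambda(t)\ge i$. For $N\ge3$, add the following binary-coded features, using independent randomness:

1. a copy of the whole map $\Lambda$, constant in time;
2. a walk on $\{0,1\}^N$ that starts uniformly and flips one uniform coordinate per step;
3. for each $s<t$ with $t-s>h$, a counter $(R^u_{st})_{u\in[\tau]}$ in $\mathbb Z_N$, whose values are independent and uniform except that $R_{st}^t=R_{st}^s+1$.

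The walk is stationary and reversible. Each counter is i.i.d. on every interval of at most $h$ steps. Thus Assumptions 1 and 2($h$) hold for $S_0$.

Let $G(\Pi)$ list the blocks, the lags $|t_a-t_{a'}|$ within blocks, and the times of all slots in long blocks. Then $G(\Pi)$ can be read from $Z$ with probability tending to one as $N\to\infty$:

- Within a block, the Hamming distance between two values of the walk equals their lag, unless some coordinate is flipped twice. That has probability at most $\tau^2/N$.
- Across blocks, the distance is $\mathrm{Bin}(N,1/2)$, which exceeds $\tau$ with probability tending to one.
- For distinct slots $a,a'$ of a block, the $(s,t)$-counter in $a'$ equals that in $a$ plus one if $(t_a,t_{a'})=(s,t)$. Otherwise this happens with probability at most $1/N$. These tests identify the first slot of each long block and its time. The lags give the other times.

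Let $\Lambda_a$ be the map of the record used in slot $a$, let $x_a=\Lambda_a(t_a)$, and set
$$I=\big(x,(\Lambda_a)_{a\in[r]},G(\Pi)\big).$$
The law of $(Y,I)$ does not depend on $N$, and some function of $Z$ equals $I$ with probability tending to one. By continuity,
$$\limsup_{N\to\infty}L(Z)\le L(I),\qquad\text{while}\qquad L(Z_{S_0})=L(x).\tag{1}$$

*Step 2: $L(I)<L(x)$.* Let $v$ be a view that $x^*$ fits. For each of its blocks, spanning $[s,e]$, choose a nondecreasing map $\lambda$ that equals $0$ before $s$, equals $r+1$ after $e$, and has $\lambda(t_a)=x^*_a$ on the block. On a blurred block, $\lambda$ is constant on $[s,e]$. All patterns in $v$ share one value of $G$. Together with $x^*$ and these maps, it defines a value $I_v$ of $I$.

The patterns compatible with $I_v$ are exactly those in $v$. To see this, note that $1\le x_a^*\le r$, so a compatible pattern places each block inside its interval $[s,e]$. The lags then determine the block up to reflection. For a long block, $G$ excludes the reflection. For an unblurred short block, reflection is excluded because $x^*$ differs at its two ends. For a blurred block both choices are compatible.

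The chosen maps have the same positive probability under every pattern in $v$. Hence $\mathbb P[I=I_v]>0$ and $\mathbb P[Y=\cdot\mid I=I_v]=q_v$.

If $L(I)=L(x)$, an optimal head on $x$ would be optimal at every value of $I$ that has positive probability. Its prediction at $x^*$ would then be optimal for all these $q_v$, contrary to the choice of $x^*$. So $L(I)<L(x)$, and by (1) we can fix $N$ with $L(Z)<L(Z_{S_0})$.

*Step 3: equal sizes and the remaining assumptions.* Let $U$ be the set of all features built so far. Append $|U|-|S_0|$ features that are identically zero, and let $S$ consist of these and $S_0$. Then $|S|=|U|$ and $L(Z_U)<L(Z_S)$.

With probability $\eta>0$, replace the record by one in which a uniform $i\in S$ switches on at the first step and all other features stay zero. Assumptions 1 and 2($h$) hold in both components, and hence in the mixture. Assumption 3 now holds too. By continuity, $L(Z_U)<L(Z_S)$ persists for small $\eta$.

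Let the downstream label of a uniformly chosen window be the OR of its $S$-features, and let the downstream class be the linear classifiers. Then $S$ has zero error, so Assumption 4 holds. A set that omits $i\in S$ cannot distinguish the zero window from the window in which only $i$ is on. Both have positive probability, and their labels differ. ∎

### A.3 Proof of Theorem 2

Let $F(U)$ be the sum over all $mb$ examples of $Y\cdot\mathbf 1[\text{the head on }U\text{ predicts }1]$. The number of errors is the number of positive labels minus $F(U)$. The learner therefore maximizes $F$.

For a fixed record and any function $f$ of the two times,
$$\mathbb E[Yf(W,W')]=\sum_tw_t\big(f(t,t+1)-f(t+1,t)\big).\tag{2}$$

**Part (a).** Let $|S\setminus U|=j\ge1$, and let $\xi$ be one record's contribution to $(F(S)-F(U))/b$. With equal weights, (2) is $\rho$ times its value under OCP. Under OCP the fixed head has error $\operatorname{err}(S)$ on $S$, and at least $\operatorname{err}(U)$ on $U$. Lemma A.1 thus gives $\mathbb E\xi\ge\rho j\epsilon$.

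Given the record, $\xi$ is an average of $b$ independent terms in $[-1,1]$. By (2), its conditional mean lies in $[-\rho,\rho]$. Apply Hoeffding's lemma conditionally, and then to the conditional mean:
$$\mathbb E\,e^{-\lambda(\xi-\mathbb E\xi)}\le e^{\lambda^2(1/b+\rho^2)/2}=e^{\lambda^2\rho^2\beta/2}.$$
It follows that
$$\mathbb P[F(U)\ge F(S)]\le e^{-mj^2\epsilon^2/(2\beta)}\le\big(\delta/(2d^2)\big)^j.$$
There are at most $d^{2j}$ such sets $U$, and $\sum_{j\ge1}(\delta/2)^j\le\delta$.

**Part (b).** We use the Paley–Zygmund inequality: if $V\ge0$ and $0<\theta<1$, then $\mathbb P[V\ge\theta\,\mathbb EV]\ge(1-\theta)^2(\mathbb EV)^2/\mathbb EV^2$.

*The distribution.* Let $S=[k]$ and $M=\max\{k,T\}$. Group the other features into $n=\lfloor(d-k)/2\rfloor$ pairs, leaving any spare feature zero. Take $c\le1/4$.

With probability $2\epsilon M\le1/2$, the record is a *signal record*. Draw $s$ uniformly from $\mathbb Z_M$. Feature $i\in S$ starts at zero and switches on at step $1+((i+s)\bmod M)$, if that step exists. All other features are zero.

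Otherwise $X_S\equiv0$, and we draw $\zeta\in\{-1,0,1\}^\tau$ in one of two equally likely ways. Either $\zeta$ is i.i.d. uniform, or it is *cyclic*: $\zeta^1$ is uniform and $\zeta^{t+1}\equiv\zeta^t+1\pmod3$. Pair $j$ receives an independent uniform sign $\sigma_j$. At time $t$ it shows $00$, $10$ or $11$ according as $\sigma_j\zeta^t$ is $-1$, $0$ or $1$.

On any interval, the reversal of $\zeta$ has the law of $-\zeta$, and the signs absorb the negation. Signal records are constant wherever $X_S$ is. So Assumption 2($T$) holds. At each step, each $i\in S$ switches on with probability $2\epsilon$, and then nothing else changes. Hence Assumptions 1 and 3 hold, and $\epsilon_0=\epsilon$ by Lemma A.1.

*The competitors.* Let $U_j$ be $S$ with features $1,2$ replaced by pair $j$. For record $l$, let $A_l$ be the sum of $Y\operatorname{sign}(\zeta^{W'}-\zeta^W)$ over its examples. On signal records set $A_l=0$ and draw dummy signs. The identity
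$$\mathbf 1[\sigma y>0]=\tfrac12\big(\sigma\operatorname{sign}y+\mathbf 1[y\ne0]\big)$$
gives
$$F(U_j)-F(S)=\tfrac12\sum_{l=1}^m\sigma_{lj}A_l+D,\tag{3}$$
where $D$ depends on neither $j$ nor the signs.

Given the records, $D$ is a sum of $mb$ independent terms in $[-1,1]$. By (2), the terms from non-signal records have conditional mean zero. A term from a signal record has conditional mean $-\sum_tw_t\mathbf 1[\text{feature 1 or 2 switches on at }t]$. The conditional mean of $D$ is therefore nonpositive, with expectation $-2mb\rho\epsilon$. By the inequalities of Chebyshev and Markov, with probability at least $0.8$,
$$D\ge-\sqrt{10mb}-20mb\rho\epsilon.\tag{4}$$

*Many $A_l$ are large.* Put $\kappa^2=b+b^2\rho^2=b^2\rho^2\beta$. Given its record, $A_l$ is a sum of $b$ i.i.d. terms in $\{-1,0,1\}$ with some mean $\mu$, where $|\mu|\le\rho$. Its conditional second moment is $b\,\mathbb P[\text{term}\neq0]+b(b-1)\mu^2$.

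The i.i.d. and cyclic types each have probability at least $1/4$. In the first, a term is nonzero with probability $2/3$. In the second, (2) gives $\mathbb E\mu=\rho/3$. Hence
$$\mathbb EA_l^2\ge\frac b6+\frac{b(b-1)\rho^2}{36}\ge\frac{\kappa^2}{36}.$$
The centered terms have variance at most 1 and fourth moment at most 4, so
$$\mathbb EA_l^4\le8(4b^2+b^4\rho^4)\le32\kappa^4.$$
By Paley–Zygmund, $\mathbb P[|A_l|\ge\kappa/12]\ge c_1$ for an absolute $c_1>0$. Call such records *large*. For $m\ge C$, with probability at least $0.9$ there are at least $N=\lceil c_1m/2\rceil$ large records.

*Some competitor wins.* Condition on everything except the signs, and suppose there are at least $N$ large records. Let
$$B=\min\{N,\lfloor\log n/(2\log24)\rfloor\}.$$
For large $C$ we have $B\ge c_2\min\{m,\log d\}$, with $c_2>0$ absolute. Split all the records into $B$ groups, each with at least $N/(2B)$ large records.

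A sum of weighted random signs with variance $s^2$ has fourth moment at most $3s^4$. By Paley–Zygmund and symmetry, it is at least $s/\sqrt2$ with probability at least $1/24$. Applying this in every group gives
$$\mathbb P\Big[\sum_l\sigma_{lj}A_l\ge\kappa\sqrt{NB}/24\Big]\ge24^{-B}\ge n^{-1/2}.$$
These events are conditionally independent over $j$. One of them occurs with probability at least $1-e^{-\sqrt n}\ge0.9$.

Combining this with (3) and (4), with probability at least $0.6$,
$$\frac{\max_jF(U_j)-F(S)}{\kappa\sqrt m}\ge\frac{\sqrt{c_1B/2}}{48}-\sqrt{10}-20\sqrt{\epsilon^2m/\beta}.$$
For large $C$, the term $\sqrt{10}$ is less than half of the first term. Since $\epsilon\le c$ and $\beta\ge1$, the hypotheses give $\epsilon^2m/\beta\le c\min\{m,\log d\}$. For small $c$, the last term is thus also less than half of the first. The right side is then positive. ∎

### A.4 Proof of Theorem 3

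**Part (a).** A feature *survives* if it never decreases in the sample. Let $\operatorname{cov}(U)$ count the steps, over all records, at which some feature of $U$ switches on. The estimator maximizes $\operatorname{cov}$ over sets of $k$ survivors. All of $S$ survives.

Put $p=2T\epsilon$ and $K=\min\{k+1,T\}$, and mark steps as in Section A.1. A record contains at most one $i$-marked step, and contains one with probability $T\gamma_i\ge p$. By Chernoff's bound, the total number $M_i$ of $i$-marked steps satisfies
$$\mathbb P[M_i\le mp/2]\le e^{-mp/8}.\tag{5}$$

Call a step *neutral* if it is idle or marked. Fix $j\notin S$, and let $D_j$ be the sum of $X_j^{t+1}-X_j^t$ over the neutral steps of one record. By symmetry of the idle and marked measures, $\mathbb ED_j=0$. The sum over all steps is at least $-1$, and at most $k$ steps are not neutral. There are also only $T$ steps in all. Hence $D_j\ge-K$.

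Let $q_j$ be the probability that $j$ decreases somewhere in a record. Let $a_j$ be the probability that it never decreases and switches on at a neutral step. Then
$$0=\mathbb ED_j\ge a_j-Kq_j.$$
Give a record weight $0$ on the first of these events, $1+1/K$ on the second, and $1$ otherwise. The mean weight is $1-q_j+a_j/K\le1$.

Let $N_j$ count the neutral steps in the sample at which $j$ switches on. Markov's inequality, applied to the product of the $m$ weights, gives
$$\mathbb P[j\text{ survives and }N_j\ge mp/2]\le(1+1/K)^{-mp/2}\le e^{-mp/(8K)}.\tag{6}$$

Since $K/T\le4\min\{1,k/\tau\}$, the hypothesis $m\ge16m_*$ gives $d\,e^{-mp/(8K)}\le\delta$. So with probability at least $1-\delta$, none of the events in (5) and (6) occurs.

In that case, let $U\ne S$ be a set of $k$ survivors. At a step that is idle, or $i$-marked for some $i\in S\setminus U$, no feature of $U\cap S$ changes. Such a step can be covered only by $U\setminus S$. Therefore
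$$\operatorname{cov}(U)\le\operatorname{cov}(S)-\sum_{i\in S\setminus U}M_i+\sum_{j\in U\setminus S}N_j<\operatorname{cov}(S),$$
because the two sums have equally many terms. The estimator outputs $S$.

**Part (b).** Let $J=\min\{k,\lfloor\tau/2\rfloor\}\ge\min\{k,\tau\}/3$. Split $[\tau]$ into $J$ consecutive *epochs* whose lengths differ by at most one. A step is *inner* if it stays within an epoch. Let epoch $e$ have $n_e\ge1$ inner steps, and put $n_*=\max_en_e<\tau/J$. There are $\tau-J\ge T/2$ inner steps. Set
$$\alpha=8\epsilon,\qquad q=\alpha n_*,$$
so that $q\le\alpha T\le1/4$.

*A feature that rarely betrays itself.* Define a law $\mu$ on binary paths.

- For each inner step, with probability $\alpha$ the path starts at zero, switches on at that step, and stays on.
- With probability $q$ the path is *relapsing*. Independently in each epoch $e$, with probability $n_e/n_*$ it starts the epoch at 1 and switches off at a uniform inner step. Otherwise it is zero on that epoch.
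- With the remaining probability, which is at least $1/2$, the path is zero.

On an interval within one epoch, the path is constant or has one switch. Each path with one upward switch has probability $\alpha$. Each path with one downward switch has probability $q(n_e/n_*)/n_e=\alpha$. So $\mu$ is reversible on every such interval.

A relapsing path always decreases in a longest epoch. Thus $\mu$ conditioned on not relapsing is
$$\mu_+(y)=\mu(y)\,\mathbf 1[y\text{ is nondecreasing}]/(1-q).\tag{7}$$

*The distributions.* Call features $k,\dots,d$ *candidates*. For each candidate $i$, define $P_i$ with $S=[k-1]\cup\{i\}$ as an equal mixture of two record types. In both, the features of $[k-1]$ start at zero and change only as stated.

- In a *main* record, each feature $e<J$ switches on between epochs $e$ and $e+1$. Candidate $i$ follows $\mu_+$ and the other candidates follow $\mu$, all independently.
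- In an *auxiliary* record, all candidates are zero. A uniformly random list of $\min\{k-1,T\}$ distinct features of $[k-1]$ switch on, one per step.

Assumption 1 is immediate. In a main record, an interval on which $X_S$ is constant lies within an epoch. There the other candidates are reversible and independent of $X_S$. An auxiliary record is constant wherever $X_S$ is. So Assumption 2($T$) holds. Every feature of $S$ sometimes switches on while nothing else changes, so Assumption 3 holds.

Candidate $i$ switches on only at inner steps of main records. Hence $Q_i$ is symmetric, and
$$\gamma_i\ge\frac12\cdot\frac{\tau-J}{T}\,\alpha\ge2\epsilon.$$
For $e\in[k-1]$, the auxiliary records give $\gamma_e\ge1/(2\max\{k,T\})\ge2\epsilon$. Thus $\epsilon_0\ge\epsilon$ by Lemma A.1.

*The lower bound.* Choose $i$ uniformly among the candidates, and tell the estimator the type of every record. By (7), the likelihood under $P_i$ is a factor independent of $i$, times the indicator that $i$ survives. The posterior is therefore uniform on the surviving candidates. If a wrong candidate survives, every estimator errs with conditional probability at least $1/2$.

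Given the record types, the $d-k$ wrong candidates survive independently, each with probability at least $(1-q)^m\ge e^{-2qm}$. Hence
$$\delta\ge\tfrac12\Big(1-\exp\big(-(d-k)e^{-2qm}\big)\Big).$$
For $\delta\le1/8$ this forces $(d-k)e^{-2qm}\le4\delta$. Since $d\ge2k$ and $d/\delta\ge16$,
$$m\ge\frac1{2q}\log\frac d{8\delta}\ge\frac{J}{16\epsilon\tau}\cdot\frac14\log\frac d\delta\ge\frac{m_*}{192}.\qquad∎$$
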